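\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\st}{_{\mathrm{st}}}
\newcommand{\ii}{_{\mathcal I}}
\newcommand{\UDQ}{\mathrm{UDQ}}
\newcommand{\HH}{\mathbb H}
\newcommand{\DQ}{\mathbb{DH}}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dd}{d}
\DeclareMathOperator{\rel}{rel}
\DeclareMathOperator{\Sc}{sc}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\bal}{bal}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Dual Quaternion SE(3) Synchronization with\\ Unconditional and Minimax Optimal Recovery Guarantees}
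\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $\mathrm{SE}(3)$ synchronization one estimates rigid motions from noisy measurements of their ratios. Zhao, Zhu and So (2026) bound the error of a dual quaternion generalized power method (DQGPM) for this task. Their bound on the dual part, which carries the translations, needs three assumptions on the iterates. It is at best of order $\eta_1+B\eta_0$, where $\eta_0$ and $\eta_1$ are the standard and dual noise levels and $B$ is the size of the scene. We remove the assumptions and determine the optimal order. We show that the dual error of DQGPM can be arbitrarily large under small noise, and that a simple guard in the projection gives an unconditional guarantee for $\eta_0\le1/4$ (previously $1/350$) and every $\eta_1$. We then give a polynomial-time estimator whose dual error is of order $\eta_1+R\eta_0^2$ at all noise levels, where $R\le B$ is the root mean square size of the scene, and we prove a matching minimax lower bound. The error of this estimator on the relative dual quaternions does not depend on the scene at all.
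\end{abstract}

\section{Introduction}

A robot that builds a map, or a scanner that assembles a shape, measures how pairs of local frames are placed relative to each other. Turning these measurements into one pose per frame is synchronization over $\mathrm{SE}(3)$. For compact groups the problem is well understood. The generalized power method has deterministic guarantees \citep{boumal,liu} and entrywise guarantees \citep{zhong,ling}, and it attains the minimax risk \citep{gao}. Rigid motions add a parameter with no compact analogue, the size of the scene: a small rotation error acts on a long lever arm and can become a large translation error.

Most methods for $\mathrm{SE}(3)$ use matrices, through spectral relaxations \citep{arrigoni,doherty,anchored} or semidefinite ones \citep{rosen}. \citet{hadi} instead used eigenvectors of dual quaternion matrices, computed by the power method of \citet{cui}. In that representation the poses form a vector $\hat x\in\UDQ^n$ of unit dual quaternions, and one observes the Hermitian matrix
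\begin{equation}\label{eq:model}
C=\hat x\hat x^*+\Delta,\qquad \eta_0:=\|\Delta\st\|\op/n,\qquad \eta_1:=\|\Delta\ii\|\op/n .
\end{equation}
Here the subscripts denote the standard part and the dual part.

The closest earlier work, and the best guarantee we know of for \eqref{eq:model}, is Theorem~3.2 of \citet{zzs}. Their DQGPM starts from the rounded dominant eigenvector of $C$ and iterates $x^{k+1}=\Pi(Cx^k)$, where $\Pi$ normalizes each entry. For $\eta_0\le1/350$ and $\eta_1\le1/300$, they show that the rotation error decreases linearly to $O(\eta_0)$.\footnote{We read their $\|\Delta\|_{\mathrm{op},\mathcal I}$ as $\|\Delta\ii\|\op$, which is how their proof uses it.} For the dual error they assume in addition that, at every iteration,
\begin{itemize}
\item[(A1)] the dual parts of the ground truth, aligned to the iterate, are bounded by $B$;
\item[(A2)] every entry of $(Cx^k)\st/n$ has modulus at least $1/2$;
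\item[(A3)] updating the alignment adds at most $\gamma$ times the standard residual to the dual residual.
\end{itemize}
Their proof then gives a dual error floor of order $\eta_1+(B+\gamma)\eta_0$. This leaves two questions. Is there a guarantee without (A1)--(A3)? And is the lever-arm term $B\eta_0$ necessary? Table~\ref{tab} summarizes our answers.

\begin{table}[t]
\centering\small
\caption{Guarantees for the aligned dual error $\delta$ in model \eqref{eq:model}. Always $R\le B$.}\label{tab}
\begin{tabular}{llll}
\toprule
Estimator & Noise condition & Conditions on iterates & Order of $\delta$\\
\midrule
DQGPM \citep{zzs} & $\eta_0\le\frac1{350},\ \eta_1\le\frac1{300}$ & (A1)--(A3) & $\eta_1+(B+\gamma)\eta_0$\\[2pt]
Guarded DQGPM (Theorem~\ref{thm:guard}) & $\eta_0\le\frac14$ & none & $\eta_1+B\eta_0$\\[2pt]
Coupled rounding (Theorem~\ref{thm:main}) & none & none & $\eta_1+R\eta_0^2$\\[2pt]
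Lower bound (Theorem~\ref{thm:lower}) & & & $\eta_1+R\eta_0^2$\\
\bottomrule
\end{tabular}
\end{table}

Dual quaternion arithmetic lets information flow only from the standard part to the dual part. In a large scene, however, $C\ii$ says much more about the rotations than $C\st$ does. Its two extreme eigenvectors determine the poses up to a single unit quaternion, and $C\st$ is needed only to help choose that quaternion. Fitting rotations and translations jointly is an established idea \citep{rosen,chen,li}. What we add is an efficient way to do it with optimal error at every noise level. Our contributions are the following.

\begin{itemize}
\item \textbf{The optimal order.} Our main result, Theorem~\ref{thm:main}, gives a feasible estimate with rotation error $O(\eta_0)$ and dual error $O(\eta_1+R\eta_0^2)$. It recovers the dual part of $\hat x\hat x^*$ with error $O(\eta_1)$, uniformly over the noncompact set $\UDQ^n$. Its only tuning parameter is the ratio of the noise levels. All three orders are minimax optimal (Theorem~\ref{thm:lower}), and DQGPM misses the last two (Remark~\ref{rem:sub}).
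\item \textbf{An iterative guarantee without (A1)--(A3).} Assumption (A2) cannot simply be dropped (Proposition~\ref{prop:fail}). We add a guard that acts only when (A2) fails, and prove linear error contraction for $\eta_0\le1/4$ and arbitrary $\eta_1$ (Theorem~\ref{thm:guard}). The result extends to every connected measurement graph (Corollary~\ref{cor:graph}).
\item \textbf{The unmodified method under random noise.} For Gaussian noise on random graphs of at least logarithmic degree, we verify (A2), prove that DQGPM converges, and bound the error of every pose (Theorem~\ref{thm:random}).
\end{itemize}

The paper is theoretical and its constants are not optimized. The optimality results concern the complete measurement model \eqref{eq:model}. As in Theorem~3.2 of \citet{zzs}, eigenvectors are taken to be exact.

\subsection{Notation}

Let $n\ge2$. We write $\HH$ for the quaternions, with scalar part $\Sc$ and imaginary part $\im$, and $\DQ=\HH+\epsilon\HH$ with $\epsilon^2=0$. Scalars act on vectors from the right. Vector norms are \emph{normalized}: for $a,b\in\HH^n$,
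\[
\ip ab=a^*b/n,\qquad\|a\|^2=\ip aa,\qquad\bar a=\ip{\one}{a},\qquad a\otimes b=ab^*/n .
\]
Thus $\bar a$ is the mean of $a$, and $\|a\otimes b\|_F=\|a\|\|b\|$. The spectral theorem and Weyl's inequality hold for Hermitian quaternion matrices. The symbol $\lesssim$ hides an absolute constant. For $y\in\DQ$ with $y\st\ne0$, the normalization applied entrywise by $\Pi$ is
\[
\mathcal N(y)=y(y^*y)^{-1/2}=\frac{y\st}{|y\st|}\bigl(1+\epsilon\im(y\st^{-1}y\ii)\bigr).
\]
It is multiplicative, because $y^*y$ is central.

We write $x\in\UDQ^n$ as $x=q+\epsilon p$. Then $|q_i|=1$, the quaternion $v_i=q_i^*p_i$ is imaginary, and $t_i=2p_iq_i^*$ is the translation vector. We call $x$ \emph{centered} if $\bar v=0$. Replacing $x$ by $x(1-\epsilon\bar v)$ centers it and leaves $xx^*$ unchanged. Hats refer to the ground truth, and
\[
B=\max_i|\hat p_i|,\qquad R=\min_{s\in\HH}\|\hat v-\one s\|\le B .
\]
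For $x=q+\epsilon p\in\DQ^n$ with $\|q\|=1$, put $\hat X=\diag(\hat x)$ and $\xi=\hat X^*x$, and define
\begin{align*}
\dd(x)&=\dd(q)=\min_{z\in\HH,\,|z|=1}\|q-\hat qz\|, &
\delta(x)&=\min_{z\in\UDQ:\ \|q-\hat qz\st\|=\dd(x)}\|(x-\hat xz)\ii\|,\\
\tau(x)&=\min_{s\in\HH}\|\xi\ii-\xi\st s\|, &
\rel(x)&=\|(xx^*-\hat x\hat x^*)\ii\|_F/n .
\end{align*}
The quantities $\sqrt n\dd$ and $\sqrt n\,\delta$ are the errors $\dd\st$ and $\delta\ii$ of \citet{zzs}. Their alignment generally leaves $z\ii$ undetermined, and we take the best choice. For feasible $x$, the number $2\tau(x)$ is the root mean square error of the translation vectors after $x$ is aligned to $\hat x$; see \eqref{eq:w}.

\section{Spectral Estimator}\label{sec:spec}

Let $W=C/n$ and let $Ja=\one\bar a$. In the frame of the ground truth the noise is $F=\hat X^*W\hat X-J$. Put
\begin{equation}\label{eq:F}
\kappa=\|F\st\|\op,\qquad\kappa_0=\|F\st\one\|\le\kappa,\qquad\nu=\|F\ii\|\op .
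\end{equation}
In model \eqref{eq:model} we have $F=\hat X^*\Delta\hat X/n$, so
\[
\kappa=\eta_0,\qquad\kappa_0=\|(\Delta\hat x)\st\|/n,\qquad\nu\le\eta_1+2B\eta_0 .
\]
The spectral bounds of \citet{zzs} are inequalities in the lexicographic order, which do not control the dual part. The next result controls both parts.

\begin{proposition}[Both Parts of the Eigenvector]\label{prop:spec}
Let $\kappa\le1/4$, and let $u$ be a dominant eigenvector of $W$ with $\|u\st\|=1$. Then $\dd(u)\le\min\{3\kappa_0,1/2\}$ and $\tau(u)\le2\nu$.
\end{proposition}

Rounding can destroy this accuracy, and iterating need not repair it.

\begin{proposition}[Failure of Unguarded Rounding]\label{prop:fail}
For every $n$ there are instances with $B=0$ and $\eta_0,\eta_1\le n^{-1/2}$ on which the DQGPM iterates have arbitrarily large $\inf_k\delta(x^k)$ and $\inf_k\tau(x^k)$.
\end{proposition}

The cause is a division by a small standard part. We avoid it by placing such a node at the centroid of the others. Given $y\in\DQ^n$, let $q_i=y_{i,\mathrm{st}}/|y_{i,\mathrm{st}}|$, or any unit quaternion if $y_{i,\mathrm{st}}=0$. Let $S=\{i:|y_{i,\mathrm{st}}|\ge1/2\}$. For $i\in S$ put $v_i=\im(y_{i,\mathrm{st}}^{-1}y_{i,\mathcal I})$, and let $v_S$ be the mean of these values. The \emph{guarded projection} is
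\[
\Pi_{\rm g}(y)_i=\begin{cases}q_i\bigl(1+\epsilon(v_i-v_S)\bigr),&i\in S,\\ q_i,&i\notin S.\end{cases}
\]
It is feasible and centered. If $S$ contains every index, it equals $\Pi(y)$ followed by centering.

\section{Iterative Estimation Performance}\label{sec:iter}

\begin{algorithm}[h]
\caption{Guarded DQGPM}\label{alg:guard}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $W$, and $x^0\in\DQ^n$ with $\|x^0\st\|=1$. The default is the eigenvector $x^0=u$.
\FOR{$k=1,2,\dots$}
\STATE $x^k=\Pi_{\rm g}(Wx^{k-1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Estimation Error of Guarded DQGPM]\label{thm:guard}
Suppose that $\kappa\le1/4$ and $\dd(x^0)\le5/8$. Then for every $k\ge1$, Algorithm~\ref{alg:guard} satisfies $\dd(x^k)\le5/8$ and
\begin{align}
\dd(x^k)&\le\Bigl(\frac{5\kappa}2\Bigr)^k\dd(x^0)+\frac{2\kappa_0}{1-5\kappa/2},\label{eq:g1}\\
\max\{\delta(x^k),\tau(x^k)\}&\le\Bigl(\frac{7\kappa}2\Bigr)^k\bigl(\tau(x^0)+7B\dd(x^0)\bigr)+\frac{2\nu+20B\kappa_0}{1-7\kappa/2}.\label{eq:g2}
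\end{align}
In particular, in model \eqref{eq:model} with $\eta_0\le1/4$ and $x^0=u$, we have $\dd(x^k)\lesssim\eta_0$ and $\delta(x^k),\tau(x^k)\lesssim\eta_1+B\eta_0$ for all $k\ge1$.
\end{theorem}

\begin{remark}[Comparison with the Earlier Guarantee]
The start $x^0=\Pi(u)$ is admissible, since it has the standard part of $\Pi_{\rm g}(Wu)$. Under (A2), Algorithm~\ref{alg:guard} then produces exactly the centered DQGPM iterates. So for these iterates (A1), (A3) and the bound on $\eta_1$ are unnecessary. When $\eta_0\le1/350$, the contraction factor improves from $1/10$ to $1/100$, and the rotation floor from $(700/53)\kappa_0$ to $2.02\,\kappa_0$. The threshold $1/4$ is within a factor two of the limit for any method: at $\eta_0=1/2$, the matrix $(qq^*+q'q'^*)/2$ is compatible with two orthogonal ground truths $q$ and $q'$.
\end{remark}

The proofs use only \eqref{eq:F} and the self-adjointness of $W$. They remain valid when all means and inner products carry positive weights summing to one. This gives a guarantee for incomplete measurements.

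\begin{corollary}[Arbitrary Connected Graphs]\label{cor:graph}
Let $C_{ij}=A_{ij}\hat x_i\hat x_j^*+\Delta_{ij}$, where $A$ is the adjacency matrix of a connected graph with nonnegative edge weights and degree matrix $D$. Let $\mu$ be the second smallest eigenvalue of $I-D^{-1}A$. Give node $i$ the weight $D_{ii}/\operatorname{tr}D$, and let $\eta_0,\eta_1$ now be the operator norms of the two parts of $D^{-1/2}\Delta D^{-1/2}$. If $\eta_0\le\mu/25$, then Algorithm~\ref{alg:guard} with $W=((I+D^{-1}C)/2)^{\lceil5/\mu\rceil}$ and the default start satisfies
\[
\dd(x^k)\lesssim\eta_0/\mu,\qquad\delta(x^k),\ \tau(x^k)\lesssim(\eta_1+B\eta_0)/\mu\qquad(k\ge1).
\]
\end{corollary}

For moderate random noise no guard is needed. We call $\Delta$ \emph{Gaussian} if its diagonal is zero and the real coordinates of the entries $\Delta_{ij}$, $i<j$, are independent centered normal variables, with variance $\sigma_0^2>0$ in the standard part and $\sigma_1^2>0$ in the dual part.

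\begin{theorem}[Unmodified DQGPM under Random Noise]\label{thm:random}
Let $C$ be Hermitian with $C_{ii}=1$ and $C_{ij}=A_{ij}(\hat x_i\hat x_j^*+\Delta_{ij})$ for $i<j$. Here $\Delta$ is Gaussian, and the $A_{ij}$ are $\mathrm{Bernoulli}(N/n)$, independent of each other and of $\Delta$. Suppose that $N\ge K_0(1+\sigma_0)^2\log n$ for a large absolute constant $K_0$. Then the following hold with probability at least $1-n^{-5}$.

The DQGPM iterates satisfy $|(Cx^k)_{i,\mathrm{st}}|\ge N/2$ for all $i$ and $k$. There are $z_k\in\UDQ$ such that $x^kz_k$ converges linearly, and the rotations $q_i^k$ and translations $t_i^k$ of $x^kz_k$ satisfy
\[
\sup_{i,k}|q_i^k-\hat q_i|\lesssim\sigma_0\sqrt{\frac{\log n}N},\qquad
\sup_{i,k}|t_i^k-\hat t_i|\lesssim(\sigma_1+B\sigma_0)\sqrt{\frac{\log n}N}.
\]
\end{theorem}

The proof is the leave-one-out argument of \citet{zhong}, carried out in a weighted norm that also captures the translations.

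\section{Optimal Estimation Performance}\label{sec:opt}

We return to model \eqref{eq:model} and remove the term $B\eta_0$. Let $T=C\ii/n$. If $\hat x$ is centered, the noiseless part of $T$ is $\hat p\otimes\hat q+\hat q\otimes\hat p$. Its nonzero eigenvalues are $\pm R$, with eigenvectors $(\hat q\pm\hat p/R)/\sqrt2$. The sum and difference of these vectors give $\hat q$ and $\hat p$, but their relative phase $\zeta$ is unknown. We choose $\zeta$ so that the sum has entries of nearly unit modulus and stays close to a pilot estimate of the rotations.

Call a pair $(g_+,g_-)$ of vectors in $\HH^n$ \emph{balanced} if $|g_{+,i}|=|g_{-,i}|$ for all $i$. Let $\bal(f_+,f_-)$ be a nearest balanced pair. It is obtained by rescaling $f_{+,i}$ and $f_{-,i}$ to their average modulus, with an arbitrary direction for a zero entry. For a balanced pair and a unit quaternion $\zeta$, put
\begin{equation}\label{eq:ab}
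a(\zeta)=(g_++g_-\zeta)/\sqrt2,\qquad b(\zeta)=(g_+-g_-\zeta)/\sqrt2 .
\end{equation}
Then $\Sc(a_i^*b_i)=0$ for all $i$, which is the second constraint defining $\UDQ$. Given $r,\omega>0$ and a unit vector $u\in\HH^n$, define
\[
\Phi(\zeta)=\frac{r^2}n\sum_{i=1}^n\bigl(|a_i(\zeta)|-1\bigr)^2+\omega^2\bigl\|a(\zeta)-u\ip u{a(\zeta)}\bigr\|^2 .
\]

\begin{lemma}[Fitting the Phase]\label{lem:fit}
A unit quaternion $\zeta$ with $\Phi(\zeta)\le49\min\Phi$ can be found by $O(n^2)$ arithmetic operations and $n+1$ minimizations of a quadratic polynomial over the unit sphere of $\mathbb R^4$.
\end{lemma}

Each minimization reduces to an eigenvalue problem of fixed size \citep{gander}. The lemma adapts the squared-range device of \citet{beck}.

\begin{algorithm}[h]
\caption{Coupled Rounding}\label{alg:couple}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T=C\ii/n$, a pilot $u\in\HH^n$ with $\|u\|=1$, and a weight $\omega>0$.
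\STATE $r=\min\{\lambda_{\max}(T),-\lambda_{\min}(T)\}$.
\IF{$r\le\omega$}
\STATE Set $f_\pm=(u\pm Tu/\omega)/\sqrt2$, $(g_+,g_-)=\bal(f_+,f_-)$ and $\zeta=1$.
\ELSE
\STATE Let $f_+,f_-$ be unit eigenvectors of $T$ for $\lambda_{\max}(T),\lambda_{\min}(T)$.
\STATE Set $(g_+,g_-)=\bal(f_+,f_-)$ and take $\zeta$ from Lemma~\ref{lem:fit}.
\ENDIF
\STATE Set $p=\max\{r,\omega\}\,b(\zeta)$ and $q_i=a_i(\zeta)/|a_i(\zeta)|$. If $a_i(\zeta)=0$, take any unit $q_i$ with $\Sc(q_i^*p_i)=0$.
\STATE \textbf{Output:} the centering $x$ of $q+\epsilon p\in\UDQ^n$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Error of Coupled Rounding]\label{prop:couple}
For every instance of \eqref{eq:model}, every pilot $u$ and every $\omega>0$, the output of Algorithm~\ref{alg:couple} satisfies
\[
\max\{\omega\dd(x),\ \rel(x)\}\le20\,\omega\dd(u)+100\,\eta_1,\qquad\delta(x)\le\tfrac32\rel(x)+R\dd(x)^2 .
\]
\end{proposition}

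The pilot may be the standard part of any DQGPM iterate, in which case \eqref{eq:g1} bounds $\dd(u)$. An eigenvector pilot needs no condition on the noise and gives our main theorem.

\begin{theorem}[Unconditional Optimal Recovery]\label{thm:main}
Let $\hat x\in\UDQ^n$ be arbitrary, and let $\bar\eta_0\ge\eta_0$ and $\bar\eta_1\ge\eta_1$ be positive. Run Algorithm~\ref{alg:couple} with $\omega=\bar\eta_1/\bar\eta_0$ and with a top unit eigenvector of $C\st$ as pilot. Then
\[
\dd(x)\le160\,\bar\eta_0,\qquad\rel(x)\le160\,\bar\eta_1,\qquad\delta(x)\le240\,\bar\eta_1+R\,(160\,\bar\eta_0)^2 .
\]
If $\Delta=0$, all three errors vanish.
\end{theorem}

\begin{theorem}[Minimax Lower Bounds]\label{thm:lower}
Let $0<\bar\eta_0\le1/2$ and $0<\bar\eta_1\le\bar R$. Take suprema over all instances of \eqref{eq:model} with $\eta_0\le\bar\eta_0$, $\eta_1\le\bar\eta_1$ and $B\le\bar R$ (hence $R\le\bar R$). Every estimator $C\mapsto x\in\UDQ^n$ satisfies
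\[
\sup\dd\ge\frac{\bar\eta_0}2,\qquad\sup\rel\ge\frac{\bar\eta_1}2,\qquad\sup\delta\ge\frac{\bar\eta_1}2,\qquad\sup\tau\ge\frac{\max\{\bar\eta_1,\bar R\bar\eta_0\}}5 .
\]
If the estimator has $\dd\le1/3$ whenever $\Delta=0$, then also $\sup\delta\ge\bar R\bar\eta_0^2/5$.
\end{theorem}

Thus Theorem~\ref{thm:main} is optimal up to constants in each of its three bounds. The proviso in the last sentence excludes only estimators that fail on noiseless data. For the translation vectors themselves, measured by $\tau$, a first-order term is unavoidable in the worst case, and Theorem~\ref{thm:guard} is optimal.

\begin{remark}[DQGPM Does Not Attain the Optimal Order]\label{rem:sub}
Let $\hat x$ be centered and let $\Delta=-\eta_0\hat q\hat q^*$ with $\eta_0\le1/4$, so that $\eta_1=0$. Then $C=(1-\eta_0)x'x'^*$ with $x'=\hat q+\epsilon\hat p/(1-\eta_0)\in\UDQ^n$. Every DQGPM iterate equals $x'$ up to a global motion, so its errors $\delta$ and $\rel$ are at least $R\eta_0$. Hence no sharper analysis of DQGPM could give Theorem~\ref{thm:main}.
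\end{remark}

Under Gaussian noise the gain is larger, and the rotations benefit too.

\begin{corollary}[Large Scenes under Gaussian Noise]\label{cor:gauss}
Let $\Delta$ in \eqref{eq:model} be Gaussian, with $n\ge K_0\sigma_0^2$ for a large absolute constant $K_0$, and let $R\ge\sigma_1/\sigma_0$. Fix $1\le t\le\sqrt n$. Let $V$ be the span of the two extreme eigenvectors of $T$, and let $u$ maximize $\ip u{C\st u}$ over unit vectors in $V$. Take $\omega=\min\{r,\sigma_1\sqrt n/(t\sigma_0)\}$. With probability $1-O(e^{-t^2})$, Algorithm~\ref{alg:couple} satisfies
\[
\dd(x)\lesssim\frac{\sigma_1}{R\sqrt n}+\frac{t\sigma_0}n,\qquad\rel(x)\lesssim\frac{\sigma_1}{\sqrt n},\qquad\delta(x)\lesssim\frac{\sigma_1}{\sqrt n}+\frac{Rt^2\sigma_0^2}{n^2}.
\]
\end{corollary}

In this model the argument of \citet{zzs} gives $\sigma_0/\sqrt n$ for $\dd$ and, under (A1)--(A3), $(\sigma_1+(B+\gamma)\sigma_0)/\sqrt n$ for $\delta$.

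\appendix

\section{Basic Estimates}

If $y=|y|q\in\HH$ and $|q|=|z|=1$, then $|q-y|=\bigl||z|-|y|\bigr|\le|y-z|$. This gives the familiar bound
\begin{equation}\label{eq:norm}
|q-z|\le2|y-z| .
\end{equation}
For unit vectors $a,b\in\HH^n$, let $\sin(a,b)=(1-|\ip ba|^2)^{1/2}$. It equals both $\|a-b\ip ba\|$ and $\|a\otimes a-b\otimes b\|\op$. Since $\min_{|z|=1}\|a-bz\|^2=2-2|\ip ba|$,
\begin{equation}\label{eq:sin}
\sin(a,b)\le\min_{|z|=1}\|a-bz\|\le\sqrt2\sin(a,b).
\end{equation}
Fix $c\in\HH^n$ whose entries are unit quaternions in the real span of $\mathbf i$ and $\mathbf j$, with $\bar c=0$.

For $x\in\UDQ^n$, put $\rho_i=\hat q_i^*q_i$. Multiplying out gives
\begin{equation}\label{eq:w}
\hat x_i^*x_i=\rho_i(1+\epsilon w_i),\qquad w_i=v_i-\rho_i^*\hat v_i\rho_i=\tfrac12q_i^*(t_i-\hat t_i)q_i,\qquad\tau(x)=\|w-\one\bar w\| .
\end{equation}
The errors $\dd,\tau,\rel$ do not change under $x\mapsto xz$ with $z\in\UDQ$. The quantities $\dd,\delta,\rel,R$ do not change under $\hat x\mapsto\hat xz$. We write $M=(xx^*)\ii/n=p\otimes q+q\otimes p$, and similarly $\hat M$, so that $\rel(x)=\|M-\hat M\|_F$.

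\begin{lemma}\label{lem:compare}
If $x\in\UDQ^n$ is centered, then \textup{(i)} $\delta\le\tau+2B\dd$ and \textup{(ii)} $\delta\le\frac32\rel+R\dd^2$.
\end{lemma}

\begin{proof}
(i) Let $z_0$ attain $\dd(x)$ and put $z=z_0(1+\epsilon\bar w)$. By \eqref{eq:w},
\[
\hat q_i^*(x_i-\hat x_iz)\ii=\rho_i(w_i-\bar w)+\hat v_i(\rho_i-z_0)+(\rho_i-z_0)\bar w .
\]
Now $\|\rho-\one z_0\|=\dd$ and $|\hat v_i|\le B$. Also $|\bar w|\le B$, because $\bar v=0$.

(ii) We may assume that $\hat x$ is centered and that $\ip{\hat q}q=m:=1-\dd^2/2\ge0$. Then $\|\hat p\|=R$. Put $\alpha=\ip{\hat p}q$, so that $|\alpha|\le R$. Since $\ip qp=0$,
\[
Mq=p,\qquad\ip q{Mq}=0,\qquad\hat Mq=\hat pm+\hat q\alpha,\qquad\ip q{\hat Mq}=2m\Sc\alpha .
\]
Hence $\|p-\hat pm-\hat q\alpha\|\le\rel$ and $m|\Sc\alpha|\le\rel/2$. The latter gives $|\Sc\alpha|\le\rel/2+(1-m)R$. Taking $z=1+\epsilon\im\alpha$, we obtain
\[
\delta\le\|p-\hat p-\hat q\im\alpha\|\le\rel+(1-m)R+|\Sc\alpha|\le\tfrac32\rel+2(1-m)R.\qedhere
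\]
\end{proof}

\section{Proofs in Section~\ref{sec:spec}}

\subsection{Proof of Proposition~\ref{prop:spec}}

Write $\hat X^*u=\rho+\epsilon\chi$, with the phase chosen so that $\bar\rho=m\ge0$. The two parts of the eigenvalue equation are
\begin{equation}\label{eq:eig}
(J+F\st)\rho=\lambda\st\rho,\qquad(\lambda\st I-J-F\st)\chi=F\ii\rho-\lambda\ii\rho .
\end{equation}
By Weyl's inequality $\lambda\st\ge1-\kappa$, and all other eigenvalues of $J+F\st$ are at most $\kappa$. Let $s=\|\rho-m\one\|=\sin(\rho,\one)$. Applying $I-J$ to the first equation gives
\begin{equation}\label{eq:s}
(1-\kappa)s\le\|F\st\rho\|\le\min\{\kappa,\ \kappa s+\kappa_0\}.
\end{equation}
So $s\le\min\{1/3,2\kappa_0\}$, and \eqref{eq:sin} gives the bound on $\dd(u)$. Next, $\tau(u)$ is the norm of the projection of $\chi$ onto $\rho^\perp$. Projecting the second equation onto this invariant subspace gives $(1-2\kappa)\tau(u)\le\nu$. \qed

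\medskip
We record two consequences. First, \eqref{eq:s} holds for every $\kappa$ and implies $s\le\kappa+\kappa s\le2\kappa$. The same argument applies with any unit vector $a$ in place of $\one$. Thus, for Hermitian $E$, a top unit eigenvector $u$ of $a\otimes a+E$ satisfies
\begin{equation}\label{eq:top}
\min_{|z|=1}\|u-az\|\le3\|E\|\op .
\end{equation}
Second, when $\lambda\st$ is simple, \eqref{eq:eig} determines the dominant eigenvector up to an invertible right factor.

\subsection{Proof of Proposition~\ref{prop:fail}}

Let $\hat x=\one$ and $0<t<1$. Put $C_{1j}=C_{j1}^*=t+\epsilon\mathbf i$ for $j\ge2$, and let all other entries be $1$. Then $\eta_0,\eta_1\le\sqrt{n-1}/n$. Moreover $C=GC\st G^*$ with $G=\diag(1+\epsilon\mathbf i/t,1,\dots,1)$. The matrix $C\st$ has positive real entries, so its top eigenvalue is simple and has a positive eigenvector $f$. Hence $Gf$ is the dominant eigenvector of $C$, and
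\[
\Pi(Gf)=G\one,\qquad\Pi(CG\one)=G\,\Pi(C\st\one)=G\one .
\]
Every iterate therefore equals $G\one$ up to a global motion. Its errors are $\delta=\tau=\sqrt{n-1}/(nt)$, which tends to infinity as $t\to0$. \qed

\section{Proofs in Section~\ref{sec:iter}}

\subsection{Proof of Theorem~\ref{thm:guard}}

Consider one step $x^+=\Pi_{\rm g}(Wx)$, where $\|x\st\|=1$ and $\dd=\dd(x)\le5/8$. Put $\tau=\tau(x)$ and $\hat X^*x=\rho+\epsilon\chi$. Replacing $x$ by $xz_0(1+\epsilon s)$, with $|z_0|=1$ and $s\in\HH$, preserves $\dd$ and $\tau$ and replaces $x^+$ by $x^+z_0$. So we may assume that
\[
\bar\rho=m=1-\dd^2/2\ge4/5,\qquad\ip\rho\chi=0,\qquad\|\chi\|=\tau .
\]
Both $\|\rho-m\one\|$ and $\|\one-m\rho\|$ equal $\sqrt{1-m^2}\le\min\{\dd,3/5\}$. Since $\bar\chi=\ip{\one-m\rho}\chi$, we get $|\bar\chi|/m\le3\tau/4$. The vector $y=\hat X^*Wx=(J+F)(\rho+\epsilon\chi)$ has parts
\[
y\st=m\one+h,\qquad y\ii=\one\bar\chi+F\st\chi+F\ii\rho,
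\]
where $h=F\st\rho$ satisfies $\|h\|\le\min\{\kappa,\ \kappa\dd+m\kappa_0\}$.

\medskip\noindent\textbf{Step 1: Rotations.} Apply \eqref{eq:norm} to the entries of $y\st/m$. This gives $\dd(x^+)\le2\|h\|/m$. Therefore $\dd(x^+)\le5\kappa/2\le5/8$ and
\begin{equation}\label{eq:r1}
\dd(x^+)\le\tfrac52\kappa\dd+2\kappa_0 .
\end{equation}

\noindent\textbf{Step 2: Nodes in $S$.} Multiplication by $\hat X^*$ does not change the set $S$. Let $w$ be the vector in \eqref{eq:w} for $x^+(1+\epsilon v_S)$, and let $w_S$ be its mean over $S$. Since $\mathcal N$ is multiplicative, $w_i=\im(y_{i,\mathrm{st}}^{-1}y_{i,\mathcal I})$ for $i\in S$. Put
\[
g=y\ii-y\st\bar\chi/m=F\st\chi+F\ii\rho-h\bar\chi/m,\qquad\|g\|\le\tfrac74\kappa\tau+\nu .
\]
Then $|w_i-\im(\bar\chi/m)|\le2|g_i|$ on $S$. The mean minimizes the squared deviation, so the restriction of $w-\one w_S$ to $S$ has norm at most $2\|g\|$.

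\medskip\noindent\textbf{Step 3: Nodes outside $S$.} These nodes have $|h_i|>m-1/2$. Their total weight $\pi$ therefore satisfies
\[
\sqrt\pi\le\frac{\|h\|}{m-1/2}\le\min\Bigl\{\frac56,\ \frac{10}3\kappa\dd+\frac83\kappa_0\Bigr\}.
\]
In particular $S$ is not empty. In the configuration $x^+(1+\epsilon v_S)$, a node $i\notin S$ has $v_i=v_S$. So \eqref{eq:w} gives $|w_i-w_S|\le2B$. Together with Step 2,
\begin{equation}\label{eq:r2}
\tau(x^+)\le\|w-\one w_S\|\le\tfrac72\kappa\tau+2\nu+\tfrac{20}3B\kappa\dd+\tfrac{16}3B\kappa_0 .
\end{equation}

\noindent\textbf{Step 4: Induction.} Iterating \eqref{eq:r1} gives \eqref{eq:g1}. Put $\Psi=\tau+7B\dd$. Since $\frac{20}3+\frac{35}2\le\frac{49}2$ and $\frac{16}3+14\le20$, inequalities \eqref{eq:r1} and \eqref{eq:r2} give
\[
\Psi(x^+)\le\tfrac72\kappa\Psi(x)+2\nu+20B\kappa_0 .
\]
For $k\ge1$ the iterate $x^k$ is centered, so $\max\{\delta,\tau\}\le\Psi$ by Lemma~\ref{lem:compare}(i). This proves \eqref{eq:g2}. The last claim of the theorem follows from Proposition~\ref{prop:spec}. \qed

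\subsection{Proof of Corollary~\ref{cor:graph}}

The matrix $W$ is self-adjoint for the weighted inner product, and we take operator norms in that inner product. Let $\ell=\lceil5/\mu\rceil$. Since $\mu\le2$, we have $\ell\le7/\mu$. Write $\hat X^*W\hat X=(P+E)^\ell$, where $P=(I+D^{-1}A)/2$ and $E=\hat X^*D^{-1}\Delta\hat X/2$. Then
\[
\|P\|\op=1,\quad P\one=\one,\quad\|P^\ell-J\|\op\le e^{-5/2}<0.09,\quad\|E\st\|\op=\frac{\eta_0}2,\quad\|E\ii\|\op\le\frac{\eta_1+2B\eta_0}2 .
\]
Expanding the power and using $\ell\eta_0/2\le0.14$ gives
\[
\|(P+E\st)^\ell-P^\ell\|\op\le e^{\ell\eta_0/2}-1\le4\eta_0/\mu\le0.16 .
\]
Hence $\kappa\le1/4$ and $\kappa_0\le4\eta_0/\mu$. The dual part of $(P+E)^\ell$ is a sum of $\ell$ products, each with one factor $E\ii$. So $\nu\le\ell e^{0.14}\|E\ii\|\op\le5(\eta_1+2B\eta_0)/\mu$. Now apply Proposition~\ref{prop:spec} and Theorem~\ref{thm:guard}. \qed

\subsection{Proof of Theorem~\ref{thm:random}}

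Let $s=(1+\sigma_0)\sqrt{\log n/N}\le K_0^{-1/2}$. The implicit constants below do not depend on $K_0\ge1$, so $s$ may be taken as small as needed. We use the Bernstein inequality of \citet[Theorem~6.2]{tropp}. It states that if $Y_l$ are independent centered real symmetric $d\times d$ matrices with $\mathbb EY_l^m\preceq\frac{m!}2b^{m-2}V_l$ for all integers $m\ge2$, then
\[
\mathbb P\Bigl(\lambda_{\max}\Bigl(\sum_lY_l\Bigr)\ge t\Bigr)\le d\exp\Bigl(-\frac{t^2/2}{\|\sum_lV_l\|\op+bt}\Bigr).
\]

\noindent\textbf{Step 1: A weighted norm.} Put $\varsigma_0=\sigma_0/(1+\sigma_0)$ and $\varsigma_1=(\sigma_1+B\sigma_0)/(1+\sigma_0)$. Define a Euclidean norm on $\DQ$ by
\[
|a|_\star^2=(\Sc a\st)^2+|\im a\st|^2/\varsigma_0^2+|a\ii|^2/\varsigma_1^2 .
\]
Conjugation preserves it. Since $\varsigma_0\le1$, the product rule gives $|ab|_\star\le4|a|_\star|b|_\star$. By their power series, the maps $a\mapsto(1+a)^{-1}$ and $a\mapsto\mathcal N(1+a)$ are then Lipschitz near $0$, with an absolute radius and an absolute constant.

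In this proof $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the unnormalized vector norms built from $|\cdot|_\star$, and $\|\cdot\|_{2\to2}$ is the induced norm. Let $[g]$ be the entrywise projection of $g$ onto the $|\cdot|_\star$-ball of a small absolute radius $r_0$. Put
\[
\Gamma(\xi)=\xi\bar\xi^{-1},\qquad\Theta_0(g)=\Gamma(\one+[g]),\qquad\Theta_1(g)=\Gamma(\Pi(\one+[g])).
\]
Both $\Theta_0$ and $\Theta_1$ take values with $\|\cdot\|_\infty\le2$. Both are $L$-Lipschitz in $\|\cdot\|_2$ for an absolute $L$, because $|\bar\xi-\bar\xi'|_\star\le\|\xi-\xi'\|_2/\sqrt n$.

\medskip\noindent\textbf{Step 2: The noise matrix.} Let $F=\hat X^*C\hat X/N-J$. Its diagonal entries lie in $[0,1/N]$. For $i<j$ the entries
\[
F_{ij}=(A_{ij}-N/n)/N+A_{ij}\,\hat x_i^*\Delta_{ij}\hat x_j/N
\]
are independent and centered. Rescale the eight standard basis vectors of $\DQ$ to be $|\cdot|_\star$-orthonormal. Each coordinate of $\hat x_i^*\Delta_{ij}\hat x_j$ is then normal with standard deviation at most $2(1+\sigma_0)$. Hence, for some $b\lesssim(1+\sigma_0)/N$,
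\begin{equation}\label{eq:mom}
\mathbb E|F_{ij}|_\star^m\le(N/n)\,m!\,b^m\qquad(m\ge2).
\end{equation}
Apply the Bernstein inequality to the symmetric dilation of the strict upper triangle of each of the eight real coordinate matrices of $F$. The variance term is at most $2Nb^2$. So with probability at least $1-n^{-6}$, all eight coordinate matrices have norm $\lesssim s$. On this event $\|F\|_{2\to2}\lesssim s$ and $\|F\st\|\op\lesssim s$. In particular $L\|F\|_{2\to2}\le1/2$.

\medskip\noindent\textbf{Step 3: Leaving one node out.} For a matrix $G$ with $L\|G\|_{2\to2}\le1/2$, let $f^0(G)$ be the fixed point of the contraction $f\mapsto\Theta_0(Gf)$, and let $f^{k+1}(G)=\Theta_1(Gf^k(G))$. For any other $G$ put $f^k(G)=\one$. Let $F^{(i)}$ be $F$ with row and column $i$ set to zero, which does not increase the norm. Write $f^k=f^k(F)$, $f^{k,i}=f^k(F^{(i)})$ and $g^k=Ff^k$.

The vector $f^{k,i}$ has bounded entries and is independent of row $i$ of $F$. By \eqref{eq:mom}, the scalar Bernstein inequality and a union bound, with probability at least $1-n^{-6}$,
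\[
|(Ff^{k,i})_i|_\star\lesssim s\qquad\text{for all $i$ and all $k\le n$}.
\]
On the two events, $\|(F-F^{(i)})f^{k,i}\|_2\le|(Ff^{k,i})_i|_\star+2\|F\|_{2\to2}\lesssim s$. So $D_k=\|f^k-f^{k,i}\|_2$ satisfies $D_0\le D_0/2+O(s)$ and $D_{k+1}\le D_k/2+O(s)$. It follows that $D_k\lesssim s$ and
\[
|g_i^k|_\star\le|(Ff^{k,i})_i|_\star+\|F\|_{2\to2}D_k\lesssim s\qquad(k\le n).
\]
Since $g^{k+1}=F\Theta_1(g^k)$, we also have $\|g^{k+1}-g^k\|_2\lesssim2^{-k}s\sqrt n$ for all $k$. Thus $g^k$ converges linearly and $\sup_k\|g^k\|_\infty\lesssim s$. In particular $[g^k]=g^k$ for every $k$.

\medskip\noindent\textbf{Step 4: Identifying the iterates.} Each $f^k$ has mean $1$, so $(J+F)f^k=\one+g^k$. For $k=0$ the right side equals $f^0\lambda$, where $\lambda=1+\overline{g^0}$. As $J+F$ is Hermitian, $\lambda$ is a dual number. Its standard part exceeds $1/2$, so it is the simple top eigenvalue of $J+F\st$. Hence $\hat Xf^0$ is the dominant eigenvector of $C$, up to an invertible right factor.

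Multiplicativity of $\mathcal N$ and induction now give $z_k\in\UDQ$ with
\[
\xi^k:=\hat X^*x^kz_k=\Pi(\one+g^k),\qquad\hat X^*Cx^kz_k/N=(\one+g^{k+1})\overline{\xi^k}.
\]
The first identity gives linear convergence and $\|\xi^k-\one\|_\infty\lesssim s$. The second then gives $|(Cx^k)_{i,\mathrm{st}}|\ge N/2$. Finally, $\xi^k_{i,\mathrm{st}}$ is a unit quaternion with positive scalar part, so
\[
|q_i^k-\hat q_i|\le\sqrt2\,|\im\xi^k_{i,\mathrm{st}}|\lesssim\varsigma_0s,\qquad|t_i^k-\hat t_i|=2|\xi^k_{i,\mathcal I}|\lesssim\varsigma_1s,
\]
where the equality is \eqref{eq:w}. These are the stated bounds. \qed

\section{Proofs in Section~\ref{sec:opt}}

\subsection{Proof of Lemma~\ref{lem:fit}}

Let $h_i=|g_{+,i}|=|g_{-,i}|$, and choose a unit quaternion $\zeta_i$ with $a_i(\zeta_i)=0$. On the unit sphere,
\[
|a_i(\zeta)-a_i(\zeta')|=h_i|\zeta-\zeta'|/\sqrt2,\qquad|a_i(\zeta)|^2=h_i^2\bigl(1-\Sc(\zeta_i^*\zeta)\bigr).
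\]
So $|a_i|^2$ is affine in $\zeta$ there. Put $S_0=\{1,\dots,n\}$, and for $1\le j\le n$ put
\[
S_j=\{i:\ h_i>h_j\ \text{ or }\ |a_i(\zeta_j)|>4\}.
\]
Obtain $\Phi_j$ from $\Phi$ by replacing $(|a_i|-1)^2$ with $|a_i|^2+1$ for $i\in S_j$, and with $(|a_i|^2-1)^2$ for $i\notin S_j$. Neither replacement decreases the term, so $\Phi\le\Phi_j$. Each $\Phi_j$ is a quadratic polynomial on the sphere, and its coefficients take $O(n)$ operations to compute. We return a minimizer of $\min_j\Phi_j$. It suffices to show that every $\zeta$ has an index $j$ with $\Phi_j(\zeta)\le49\Phi(\zeta)$.

If $|a_i(\zeta)|>2$ for all $i$, take $j=0$. Otherwise take the $j$ with the largest $h_j$ among those with $|a_j(\zeta)|\le2$. Then $h_i>h_j$ implies $|a_i(\zeta)|>2$, while $h_i\le h_j$ implies $|a_i(\zeta)-a_i(\zeta_j)|\le|a_j(\zeta)|\le2$. In either case $|a_i(\zeta)|>2$ on $S_j$ and $|a_i(\zeta)|\le6$ off $S_j$. To finish, use $t^2+1\le5(t-1)^2$ for $t\ge2$, and $(t^2-1)^2\le49(t-1)^2$ for $0\le t\le6$. \qed

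\subsection{Proof of Proposition~\ref{prop:couple}}

The bound on $\delta$ is Lemma~\ref{lem:compare}(ii). Centering does not affect $\dd$ or $\rel$, so we bound these for $q+\epsilon p$. Put $\beta=\dd(u)\le\sqrt2$ and $\eta=\eta_1=\|T-\hat M\|\op$.

We may assume that $\hat x$ is centered and that $\|u-\hat q\|=\beta$. Write $\hat p=R\hat e$, where $\|\hat e\|=1$, $\ip{\hat q}{\hat e}=0$ and $\Sc(\hat q_i^*\hat e_i)=0$ for all $i$. If $R=0$, take $\hat e_i=\hat q_ic_i$. The vectors $\hat f_\pm=(\hat q\pm\hat e)/\sqrt2$ are orthonormal and balanced, and
\[
\hat M=R(\hat f_+\otimes\hat f_+-\hat f_-\otimes\hat f_-).
\]
By Weyl's inequality, $|r-R|\le\eta$.

We measure pairs of vectors in the norm $(\|\cdot\|^2+\|\cdot\|^2)^{1/2}$ and use two facts. For fixed $\zeta$, the map \eqref{eq:ab} is an isometry. And $\bal$, being a nearest-point map, at most doubles the distance to any balanced pair.

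\medskip\noindent\textbf{Case 1: $r\le\omega$.} Here $R\le\omega+\eta$. Since $\hat M\hat q=\hat p$,
\[
\|Tu-\hat p\|\le R\beta+\eta\le\omega\beta+\tfrac52\eta .
\]
So $(f_+,f_-)$ lies within $\sqrt2\beta+5\eta/(2\omega)$ of the balanced pair $(\hat q\pm\hat p/\omega)/\sqrt2$. By the two facts, $\|a(1)-\hat q\|$ and $\|b(1)-\hat p/\omega\|$ are at most $\psi:=3\beta+5\eta/\omega$. Thus $\|p-\hat p\|\le\omega\psi$, and \eqref{eq:norm} gives $\dd(x)\le\|q-\hat q\|\le2\psi$. Using also $\|q-\hat q\|\le2$,
\[
\rel(x)\le2\bigl(\|p-\hat p\|+R\|q-\hat q\|\bigr)\le2(3\omega\psi+2\eta)=18\omega\beta+34\eta .
\]

\noindent\textbf{Case 2: $r>\omega$.} We begin with the argument of \citet{davis}. Let $Q$ be the projection onto $\hat f_+^\perp$. Then
\[
(\lambda_{\max}(T)I-\hat M)Qf_+=Q(T-\hat M)f_+ .
\]
On the range of $Q$ we have $\hat M\preceq0$, and $\lambda_{\max}(T)\ge r$. So $\sin(f_+,\hat f_+)\le\eta/r$. The same holds for $f_-$. By \eqref{eq:sin} there are unit quaternions $\alpha_\pm$ with
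\begin{equation}\label{eq:dk}
\|f_+-\hat f_+\alpha_+\|^2+\|f_--\hat f_-\alpha_-\|^2\le(2\eta/r)^2 .
\end{equation}
This estimate used only $r>0$.

Define $\hat a(\zeta),\hat b(\zeta)$ by \eqref{eq:ab} from the balanced pair $(\hat f_+\alpha_+,\hat f_-\alpha_-)$. For \emph{every} unit $\zeta$, these are unit vectors and
\begin{equation}\label{eq:all}
R(\hat b\otimes\hat a+\hat a\otimes\hat b)=\hat M,\qquad\|a-\hat a\|\le4\eta/r,\qquad\|b-\hat b\|\le4\eta/r .
\end{equation}
The identity follows by expanding. The inequalities follow from \eqref{eq:dk} and the two facts.

At $\zeta_\circ=\alpha_-^*\alpha_+$ we have $\hat a(\zeta_\circ)=\hat q\alpha_+$. This vector has unit entries and lies within $\beta$ of the line $u\HH$. Since $\omega<r$,
\[
\Phi(\zeta_\circ)\le(4\eta)^2+(\omega\beta+4\eta)^2\le(\omega\beta+4\sqrt2\,\eta)^2 .
\]
The chosen $\zeta$ therefore has $\sqrt{\Phi(\zeta)}\le\phi:=7\omega\beta+40\eta$. We now evaluate $a,b,\hat a,\hat b$ at this $\zeta$. The first term of $\Phi$ equals $r^2\|q-a\|^2$. Hence
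\[
r\|q-a\|\le\phi,\qquad\omega\sin(q,u)\le r\|q-a\|+\omega\|a-u\ip ua\|\le\sqrt2\,\phi .
\]
By \eqref{eq:sin} and the triangle inequality, $\omega\dd(x)\le2\phi+\omega\beta=15\omega\beta+80\eta$. Finally $p=rb$, so
\[
p\otimes q-R\,\hat b\otimes\hat a=r(b-\hat b)\otimes q+r\,\hat b\otimes(q-\hat a)+(r-R)\,\hat b\otimes\hat a .
\]
By \eqref{eq:all}, the right side has Frobenius norm at most $4\eta+(\phi+4\eta)+\eta$. Adding the adjoint gives $\rel(x)\le14\omega\beta+98\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Since $C\st/n=\hat q\otimes\hat q+\Delta\st/n$, inequality \eqref{eq:top} gives $\dd(u)\le3\eta_0$. Proposition~\ref{prop:couple} then yields
\[
\max\{\omega\dd(x),\rel(x)\}\le60\,\omega\eta_0+100\,\eta_1\le160\,\bar\eta_1 .
\]
This gives the first two bounds, and the second inequality of the proposition gives the third. The middle expression vanishes when $\Delta=0$. \qed

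\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\theta=\arcsin\bar\eta_0\le\pi/6$. In each step, several admissible ground truths share one data matrix, and $x=q+\epsilon p$ is the output on that matrix.

\medskip\noindent\textbf{Step 1: A family with a common dual part.} Define
\[
q^\vartheta=\one\cos\vartheta+c\,\mathbf k\sin\vartheta,\qquad e^\vartheta=c\cos\vartheta+\one\mathbf k\sin\vartheta,\qquad x^\vartheta=q^\vartheta+\epsilon\bar Re^\vartheta .
\]
All entries of $q^\vartheta$ and $e^\vartheta$ have modulus one, and $\ip{q^\vartheta}{e^\vartheta}=0$. Expanding gives
\[
e^\vartheta\otimes q^\vartheta=\cos^2\vartheta\ c\otimes\one+\sin^2\vartheta\ \one\otimes c+\sin\vartheta\cos\vartheta\,\bigl((\one\mathbf k)\otimes\one+c\otimes(c\,\mathbf k)\bigr).
\]
The last bracket is skew-Hermitian. So $(x^\vartheta x^{\vartheta*})\ii/n=\bar R(c\otimes\one+\one\otimes c)$ for every $\vartheta$. This matrix has zero diagonal, which shows that $x^\vartheta\in\UDQ^n$.

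Take $C=x^0x^{0*}$. For $\vartheta\in\{0,\pm\theta\}$, the ground truth $x^\vartheta$ has $\eta_0=|\sin\vartheta|$, $\eta_1=0$ and $B=\bar R$. Since $\sin(q^0,q^\theta)=\bar\eta_0$, inequality \eqref{eq:sin} gives $\sup\dd\ge\bar\eta_0/2$.

\medskip\noindent\textbf{Step 2: The quadratic term.} Keep this $C$, and suppose that $\dd(x)\le1/3$ for the noiseless ground truth $x^0$. Put $\alpha=\ip\one q$ and $\alpha'=\ip{c\,\mathbf k}q$. Then $|\alpha'|^2\le1-|\alpha|^2\le1/9$, so $|\alpha'|\le|\alpha|/\sqrt8$.

For the ground truth $x^\vartheta$, the unique optimal rotation $z_\vartheta$ is the normalization of $\alpha\cos\vartheta+\alpha'\sin\vartheta$. In $\mathbb R^4$, the angle between $z_{\pm\theta}$ and $z_0$ is acute, and its squared sine is at most $\tan^2\theta/8\le\sin^2\theta/6$.

Let $\delta_*$ be the largest of the three dual errors. We have $(x^\vartheta z)\ii=\bar Re^\vartheta z\st+q^\vartheta z\ii$. Taking the inner product with $e^\vartheta$ gives $|\ip{e^\vartheta}p-\bar Rz_\vartheta|\le\delta_*$. Since $e^\theta+e^{-\theta}=2\cos\theta\,e^0$,
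\[
4\delta_*\ge\bar R\,|z_\theta+z_{-\theta}-2\cos\theta\,z_0|\ge2\bar R\Bigl(\sqrt{1-\tfrac16\sin^2\theta}-\sqrt{1-\sin^2\theta}\Bigr)\ge\tfrac56\bar R\sin^2\theta .
\]
The middle inequality takes the component along $z_0$. Hence $\delta_*\ge\bar R\bar\eta_0^2/5$.

\medskip\noindent\textbf{Step 3: The dual noise.} Take $C=\one\one^*$ and $\hat x=\one+\epsilon hc$ with $h\in\{0,\bar\eta_1\}$. Then $\eta_0=0$ and $\eta_1=B=h$. The two matrices $\hat M$ are at Frobenius distance $\sqrt2\,\bar\eta_1$, so $\sup\rel\ge\bar\eta_1/2$. Taking the inner product with $c$ gives $\delta\ge\bigl||\ip cp|-h\bigr|$, so $\sup\delta\ge\bar\eta_1/2$.

\medskip\noindent\textbf{Step 4: Translation vectors.} Let $S$ be a set of $\lfloor n/2\rfloor$ indices, and put $s=|S|/n\in[1/3,1/2]$. Suppose that the translation vectors of two ground truths agree off $S$ and differ by $2\ell$ in modulus on $S$. By \eqref{eq:w}, $|w_i-w_i'|$ equals $\ell$ on $S$ and $0$ elsewhere. The triangle inequality then gives
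\[
\tau+\tau'\ge\min_{a\in\HH}\|w-w'-\one a\|\ge\ell\sqrt{s(1-s)}\ge2\ell/5 .
\]
Let all poses off $S$ equal $1$. On $S$, compare $1$ with $1+\epsilon\bar\eta_1\mathbf j$. The two matrices $\hat x\hat x^*$ differ by admissible noise, and $\ell=\bar\eta_1$.

Next compare $1+\epsilon\bar R\mathbf j$ with $\cos\theta+\mathbf i\sin\theta+\epsilon\bar R\mathbf j$ on $S$. The two matrices $\hat x\hat x^*$ have the same dual part. Their standard parts differ by at most $n\sin(\theta/2)\le n\bar\eta_0$ in operator norm. Here $\ell=2\bar R\sin(\theta/2)\ge\bar R\bar\eta_0$. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}

A real $n\times n$ matrix with independent centered normal entries of variance at most $\sigma^2$ has norm $\lesssim\sigma\sqrt n$ with probability at least $1-2e^{-n}$ \citep[Theorem~4.4.5]{vershynin}. Apply this to the upper triangles of the four coordinates of $\Delta\ii$. With probability $1-O(e^{-n})$ we get $\eta_1\lesssim\sigma_1/\sqrt n\le R/\sqrt{K_0}$. So $R/2\le r\le2R$ for large $K_0$.

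By \eqref{eq:dk}, the unit vector $a=(f_++f_-\zeta_\circ)/\sqrt2\in V$ lies within $2\eta_1/r$ of $\hat q\alpha_+$. Let $P$ be the projection onto $V$. On $V$, the operator $PC\st P/n$ differs from $a\otimes a$ by at most $2\eta_1/r+\|P\Delta\st P\|\op/n$. So \eqref{eq:top} gives
\[
\dd(u)\le8\eta_1/r+3\|P\Delta\st P\|\op/n .
\]
The eigenvectors $f_\pm$ are independent of $\Delta\st$. Given them, each real coordinate of $\ip f{\Delta\st f'}$, for $f,f'\in\{f_+,f_-\}$, is centered normal with variance at most $2\sigma_0^2$. Hence $\|P\Delta\st P\|\op\lesssim t\sigma_0$ with probability $1-O(e^{-t^2})$.

By the choice of $\omega$, the number $\sigma_1/(\omega\sqrt n)$ is within an absolute factor of $\sigma_1/(R\sqrt n)+t\sigma_0/n$. Thus $\omega\dd(u)\lesssim\sigma_1/\sqrt n$, and Proposition~\ref{prop:couple} gives the bounds on $\dd(x)$ and $\rel(x)$. It also gives
\[
\delta(x)\lesssim\frac{\sigma_1}{\sqrt n}+\frac{\sigma_1^2}{Rn}+\frac{Rt^2\sigma_0^2}{n^2}.
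\]
The middle term is at most $\sigma_1/\sqrt n$, because $\sigma_1/R\le\sigma_0\le\sqrt n$. \qed

\end{document}
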